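# Beyond the Square-Root Gap in Fair Online Advertisement Allocation: The Exponent 3/4 for Almost All Click Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform shows sets of ads to $T$ sequentially arriving customers. Subject to advertiser budgets, it maximizes the value of clicks plus a concave fairness metric. Li, Rong, Zhang and Zheng (2023) proved a per-customer optimality gap of $O(T^{-1/2})$ for this problem. We improve the gap to $O(T^{-3/4}\log^{3/2}T)$ with a policy that solves $O(\log T)$ convex programs. The bound holds for every concave Lipschitz metric, all budgets, and almost every vector of click values, provided that customers either click at most one ad or click ads independently. No smoothness, curvature or dual uniqueness is assumed. The bound also holds against a platform that knows all customer types in advance. Against that benchmark, no online policy has a better exponent, and "almost every" cannot be replaced by "every". For piecewise-linear metrics, under the same assumptions, the gap falls to $O(1/T)$. Click-through requirements enter as penalties. When they are instead imposed in expectation, the exponent $3/4$ holds against the online optimum if we allow the $O(T^{-1/2})$ shortfall that the original policy also incurs.

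*Key words:* Online Advertising, Customer Choice, Algorithmic Fairness, Degeneracy, Re-solving

## 1. Introduction

An e-commerce platform decides which sponsored products each visitor sees, but the visitor decides what to click. Those clicks consume advertisers' budgets and determine how evenly different customer groups are served. The platform therefore controls the fairness of a campaign only through a noisy channel.

Li, Rong, Zhang and Zheng (2023), henceforth LRZZ, model this problem with a general concave fairness metric. Their debt-weighted offer-set (DWO) policy computes click targets once and then favors the ads that lag behind. Their main result (Theorem 3) bounds its optimality gap by $O(\gamma^{-1/2})$ when the horizon, budgets and requirements are all scaled by $\gamma$. We write $T$ for the scaled horizon, so rates in $T$ and in $\gamma$ coincide.

Neither their policy nor their upper bound can give a better rate. Take one ad that is clicked with probability $1/2$, and let $X\sim\mathrm{Bin}(T,1/2)$.

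- With an ample budget, DWO withholds the ad whenever it is ahead of target. It loses at least $\mathbb E(X-T/2-1)^+=\Theta(\sqrt T)$ clicks.
- With a budget of $T/2$ clicks, the deterministic upper bound exceeds the optimum $\mathbb E\min(X,T/2)$ by $\Theta(\sqrt T)$.

Faster rates are known for special objectives and for nondegenerate problems. Fairness metrics, however, often have kinks exactly where groups are treated equally. This raises the following question:

> *Can a tractable policy beat the square-root gap under customer choice when the fairness metric is only concave and Lipschitz, and what is the right exponent?*

### 1.1. Main Contributions

Our results assume a concave Lipschitz metric and exclusive or independent clicks. Click-through requirements are penalized, except in Corollary 1.

**A faster rate for every metric.** For almost every vector of click values, our *amplified-debt targeting* (ADT) policy has gap $O(T^{-3/4}\log^{3/2}T)$ (Theorem 1). On the exceptional null set it retains the rate $O(T^{-1/2})$. The proof rests on a new upper bound: the expected value of one convex program solved late in the horizon.

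**The exponent is sharp against foresight.** Theorem 1 also holds against a platform that knows all customer types in advance. Against this benchmark, the exponent $3/4$ is optimal, and the null set cannot be removed (Theorem 2).

**Piecewise-linear metrics.** For such metrics, re-solving has gap $O(1/T)$ for all click values outside finitely many hyperplanes (Theorem 3). This covers max-min fairness, Gini mean difference and disparate impact as defined by LRZZ.

Section 2 reviews related work, Section 3 gives the model, and Section 4 reformulates it. Section 5 presents the policies and their guarantees, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

Three streams of work are relevant: (a) allocation with concave objectives, (b) re-solving, and (c) degeneracy under customer choice.

For general concave objectives, Agrawal and Devanur (2015) and Balseiro et al. (2021) obtain the per-period rate $T^{-1/2}$. Unlike LRZZ and us, they do not need to know the arrival distribution. The faster rates we know of use more structure. Examples are smoothness (Agrawal and Devanur 2015), second-order growth of the dual with nondegeneracy (Ma et al. 2022), and Hölder-mean or egalitarian welfare (Balseiro and Xia 2022). In these models the effect of an action is known when it is taken. To our knowledge, Theorem 1 is the first polynomial improvement on $T^{-1/2}$ that applies to every concave Lipschitz metric under customer choice.

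For linear objectives, Reiman and Wang (2008) show that one well-timed re-solve gives total loss $o(\sqrt T)$. Jasin and Kumar (2012) obtain bounded loss under nondegeneracy, and their results include a schedule that halves the remaining horizon. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) remove nondegeneracy for accept/reject decisions. We borrow late re-solving and the halving schedule from this literature. The idea of spreading a past deviation over later periods appears in Jasin (2014).

Under customer choice, the closest result is that of Li, Wang and Zhang (2026). For linear revenue and multinomial logit (MNL) choice, they obtain bounded total regret against the optimal online policy without nondegeneracy. Their theorem allows every price vector, so ours do not contain it. They also show that, under MNL, the largest-weight rule of Vera et al. (2021) has bounded regret when the fluid optimum is unique. Our Theorem 3 analyzes that rule for other choice models and piecewise-linear fairness. Yan et al. (2024) beat the square-root gap for restless bandits under a uniqueness assumption.

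Two of our tools are classical: the random time-change representation of jump processes (Ethier and Kurtz 1986, Chapter 6), and generic growth of linearly perturbed convex programs (see Drusvyatskiy and Lewis 2011). The benchmark that knows types but not choices is used by Golrezaei et al. (2014).

## 3. Model

### 3.1. Model Setup

**Customers and offer-sets.** There are $n$ ads and $m$ customer types. The types $j(1),\dots,j(T)$ are i.i.d. with known probabilities $p^j>0$. After seeing $j(t)$, the platform displays a set $S_t\in\mathfrak S^{j(t)}$. Each family $\mathfrak S^j$ contains $\emptyset$ and is otherwise arbitrary, so cardinality constraints are allowed.

**Clicks.** Let $y_i^j(t)$ indicate that customer $t$ has type $j$ and clicks ad $i$. Given the type $j$ and the set $S$, the response is independent of the past and of the other customers' types. Ad $i$ is clicked with known probability $\phi_i^j(S)$, which is zero for $i\notin S$.

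**Assumption 1.** *One of the following holds.*

- *(E) Each customer clicks at most one ad.*
- *(I) A type-$j$ customer clicks each displayed ad $i$ independently, with probability $c_i^j\in(0,1)$.*

Case (E) includes every discrete choice model, such as MNL, nested logit and generalized attraction.

**Budgets and fairness.** Ad $i$ may receive at most $T\beta_i$ clicks, almost surely. Let $\bar y=T^{-1}\sum_t y(t)$. Fairness is measured by $F(\bar y)$.

**Assumption 2.** *$F$ is concave and Lipschitz on $[0,1]^{nm}$.*

LRZZ also use bounded subgradients to prove their rate.

### 3.2. Stochastic Program Formulation

A click-through requirement asks that $\sum_{j\in\mathcal C}\bar y_i^j\ge\eta_i^{\mathcal C}$ for an ad $i$ and a set of types $\mathcal C$. As in Appendix B of LRZZ, we penalize shortfalls. For $\lambda,\nu\ge0$, put
$$f(y)=\lambda F(y)-\nu\sum_{i,\mathcal C}\Big(\eta_i^{\mathcal C}-\sum_{j\in\mathcal C}y_i^j\Big)^+ .$$
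The click values are $r\in[0,\bar r]^{nm}$, where $\bar r>0$ is any fixed bound. The fairness-adjusted value of a policy is
$$\mathcal V(\pi)=\mathbb E[r\cdot\bar y+f(\bar y)].$$

Let $\mathcal V^*$ be its supremum over budget-feasible online policies. Let $\mathcal V^{\rm fs}\ge\mathcal V^*$ be its supremum over budget-feasible *foresighted* policies, which see all types at time zero but do not see future clicks.

All data except $T$ are fixed. Constants $C,c>0$ may change from line to line. They may depend on the data, including $r$, but not on $T$. The norm $|\cdot|$ is Euclidean.

## 4. Reformulation and Growth Conditions

### 4.1. Targets and Budgets

Add a coordinate $y_0^j(t)=\mathbf 1\{j(t)=j\}-\sum_{i\ge1}y_i^j(t)$ for each type. The *outcome* $y(t)$ now lies in $\mathbb Z^d$, with $d=m(n+1)$, and its coordinates sum to one. Let $\phi^j(S)\in\mathbb R^d$ be its mean given $(j,S)$, and let $Y_t=\sum_{s\le t}y(s)$.

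For $x\in\mathbb R^d$, let $\tau(x)=(\sum_{i=0}^n x_i^j)_{j\le m}$. Thus $\tau(Y_t)$ counts arrivals by type. Define
$$\mathcal K=\operatorname{cone}\{\phi^j(S):j\le m,\ S\in\mathfrak S^j\},\qquad \mathcal A(u)=\{x\in\mathcal K:\tau(x)=u\},\qquad\mathcal A=\mathcal A(p).$$
The points of $\mathcal A(u)$ are the sums $\sum_j u_j\sum_S z^j(S)\phi^j(S)$, where each $z^j$ is a probability distribution. To *serve a target* $a\in\mathcal A$ means to fix such a representation and display $S$ to type $j$ with probability $z^j(S)$. The outcomes are then i.i.d. with mean $a$.

Extend $f$ to a concave Lipschitz function on $\mathbb R^{nm}$. If $f$ is a minimum of finitely many affine functions, use that formula as the extension. Let $L=n(\bar r+\operatorname{Lip}f)$, let $\phi_{\min}$ be the smallest positive click probability, and set $\rho=2L/\phi_{\min}$. Define
$$g(x)=r\cdot x+f(x)-\rho\sum_{i=1}^n\Big(\sum_j x_i^j-\beta_i\Big)^+,\qquad \Phi(x)=Tg(x/T),\qquad g^*=\max_{\mathcal A}g .$$
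These functions ignore the added coordinates. The function $\Phi$ is concave, and its Lipschitz constant does not depend on $T$. For a policy that may ignore budgets, let $J(\pi)=\mathbb E\,\Phi(Y_T)$.

Any such online policy has a *guarded version* $\hat\pi$, which runs $\pi$ on a virtual record $Y_t$. A period is *blocked* if the set requested by $\pi$ gives positive click probability to an ad $i$ that already has at least $\lfloor T\beta_i\rfloor$ virtual clicks. In a blocked period, $\hat\pi$ displays $\emptyset$ and records a simulated response to the requested set. Otherwise it displays the requested set and records the real response. Let $N_{\rm b}$ be the number of blocked periods.

**Lemma 1.** *Every budget-feasible foresighted policy satisfies $T\mathcal V(\pi)=J(\pi)\le Tg^*$. For every online $\pi$, the policy $\hat\pi$ is budget-feasible, and*
$$\phi_{\min}\mathbb EN_{\rm b}\le n+\mathbb E\sum_{i=1}^n\Big(\sum_jY_{T,i}^j-T\beta_i\Big)^+,\qquad T\mathcal V(\hat\pi)\ge J(\pi)+L\,\mathbb EN_{\rm b}-\rho n. \tag{1}$$

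### 4.2. Growth at the Optimal Target

Let $\mathcal L$ be the finite family of affine functions consisting of the coordinates $a_k$ and the requirement slacks $\sum_{j\in\mathcal C}a_i^j-\eta_i^{\mathcal C}$.

**Definition 1.** The vector $r$ is *regular* if there are $\alpha^*\in\mathcal A$ and $c>0$ such that, for all $a\in\mathcal A$,
$$g^*-g(a)\ge c|a-\alpha^*|^2, \tag{2}$$
$$g^*-g(a)\ge c|\ell(a)|\quad\text{for each }\ell\in\mathcal L\text{ with }\ell(\alpha^*)=0. \tag{3}$$

**Lemma 2.** *For any fixed values of the other data, Lebesgue-almost every $r$ is regular.*

Regularity permits degeneracy. In the second example of Section 1, every $r>0$ is regular, although the deterministic bound is loose by $\Theta(\sqrt T)$ clicks.

## 5. Algorithms for Advertisement Allocation

### 5.1. Amplified-Debt Targeting Policy

Set
$$Q=\big\lceil\log_2\big(T^{3/4}\sqrt{\log T}\big)\big\rceil,\qquad\Delta=2^Q-1,\qquad T_0=T-\Delta,\qquad s_q=2^{Q-q}.$$
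Then $\sum_{q=1}^Qs_q=\Delta$. We take $T$ large enough that $T_0\ge T/2$.

**Algorithm 1 (ADT).** The policy $\pi_{\sf ADT}$ is the guarded version of the following rule.

1. Serve a maximizer $\alpha^*$ of $g$ on $\mathcal A$ for $T_0$ periods. Put $Y^0=Y_{T_0}$ and $D_0=0$.
2. For each epoch $q=1,\dots,Q$, choose
$$a_q\in\arg\max_{a\in\mathcal A}\ \Phi\Big(Y^0-\frac{\Delta}{s_q}D_{q-1}+\Delta a\Big).$$
Serve $a_q$ for $s_q$ periods, and record the debt $D_q=s_qa_q-\sum_{t\in\text{epoch }q}y(t)$.

Each epoch plans as though all $\Delta$ final periods were still available, and it scales up the preceding debt to match. Up to a bounded error, the final outcome is then a convex combination of optimal points of a single parametric program,
$$\Psi(w)=\max_{a\in\mathcal A}\Phi(w+\Delta a).$$
The analysis therefore needs no stability of the optimizer. It uses only the concavity of $\Psi$ and the fact that the randomness of $Y^0$ smooths its kinks.

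### 5.2. Asymptotic Analysis

Assumptions 1 and 2 are in force throughout. Define $\mathcal U=\mathbb E\Psi(Y^0)/T$. By Jensen's inequality, $\mathcal U\le g^*$. Although $\mathcal U$ is built from one particular static policy, it bounds all policies.

**Proposition 1.** *If $r$ is regular, then $\mathcal V^{\rm fs}\le\mathcal U+C/T$.*

Our main result shows that ADT nearly attains this bound.

**Theorem 1.** *For every regular $r$, and hence for almost every $r$, and for all large $T$,*
$$\mathcal V^*-\mathcal V(\pi_{\sf ADT})\ \le\ \mathcal V^{\rm fs}-\mathcal V(\pi_{\sf ADT})\ \le\ C\,\frac{\log^{3/2}T}{T^{3/4}}.$$
*For every $r$, both gaps are $O(T^{-1/2})$.*

The next theorem shows that both exponents are optimal against $\mathcal V^{\rm fs}$.

**Theorem 2.** *There are instances with one ad and two types, satisfying Assumptions 1 and 2, with the following properties.*

*(i) In the first, for every $r$ in a set of positive measure, $\mathcal V^{\rm fs}-\mathcal V^*\ge cT^{-3/4}/\log^2T$ for infinitely many $T$.*

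*(ii) In the second, for some $r$, $\mathcal V^{\rm fs}-\mathcal V^*\ge cT^{-1/2}/\log T$ for infinitely many $T$.*

### 5.3. Discussions

**Piecewise-linear metrics.** Let $\pi_{\sf LW}$ be the guarded version of the following largest-weight rule. In period $t$, maximize $\Phi(Y_{t-1}+x)$ over $x\in\mathcal A((T-t+1)p)$. Represent the maximizer with at most $n+1$ offer-sets per type, as Carathéodory's theorem allows. Display a set of largest weight $z^{j(t)}(S)$.

**Theorem 3.** *Suppose $F$ is a minimum of finitely many affine functions. For all $r$ outside a finite union of hyperplanes, $\mathcal V^{\rm fs}-\mathcal V(\pi_{\sf LW})\le C/T$. Neither $C$ nor the hyperplanes depend on the budgets.*

**Requirements in expectation.** The main formulation of LRZZ takes $\nu=0$ and imposes $\mathbb E\sum_{j\in\mathcal C}\bar y_i^j\ge\eta_i^{\mathcal C}$. Let $\mathcal V^{\rm req}$ be its optimal online value. DWO can miss these constraints by order $T^{-1/2}$, as the first example of Section 1 shows with $\eta=1/2$. With that same tolerance, our rate carries over.

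**Corollary 1.** *Let $\nu=0$, let $r$ be regular, and suppose some target in $\mathcal A$ satisfies all budgets and requirements. There is a budget-feasible online policy $\pi$ that solves $O(\log T)$ convex programs, meets each expected requirement up to $O(T^{-1/2})$, and satisfies*
$$\mathcal V^{\rm req}-\mathcal V(\pi)\le CT^{-3/4}\log^{3/2}T.$$
*If $\alpha^*$ meets all requirements strictly, there is no shortfall for large $T$.*

When $\alpha^*$ violates a requirement, the proof simply trades the tolerance for value. The penalized formulation offers no such trade, which is why we take it as the main one.

**Computation.** ADT solves $Q+1$ concave maximization problems over $\mathcal A$, which we assume are solved exactly. Linear optimization over $\mathcal A$ splits into $m$ single-customer assortment problems. For MNL with a cardinality constraint, $\mathcal A$ is described by the $O(mn)$ inequalities in Proposition 1 of LRZZ.

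## 6. Conclusion

With exclusive or independent clicks and almost any click values, a concave Lipschitz fairness metric admits a gap of order $T^{-3/4}$, up to logarithms. This exponent is optimal against a platform that foresees customer types.

Three questions remain. Theorem 2 does not rule out a faster tractable policy against $\mathcal V^*$ itself. Structured values, such as values that do not depend on the customer type, may fail to be regular. Finally, we do not obtain the improved rate when binding expected requirements must hold exactly.

## Appendix: Proof of Statements

### Proof of Lemma 1

A budget-feasible policy pays no budget penalty, so $T\mathcal V=J$. Since $\mathbb EY_T/T\in\mathcal A$, Jensen's inequality gives $J\le Tg^*$.

Under $\hat\pi$, real click counts never exceed virtual ones. Ad $i$ receives a real click only while its virtual count is below $\lfloor T\beta_i\rfloor$. Hence $\hat\pi$ is budget-feasible.

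In a blocked period, the nondecreasing quantity $\sum_i(\sum_jY_{t,i}^j-\lfloor T\beta_i\rfloor)^+$ rises by at least one with conditional probability at least $\phi_{\min}$. This gives the first inequality in (1).

Let $O$ denote the expectation on the right side of that inequality. Deleting one period's clicks changes the total fairness-adjusted value by at most $L$. Therefore
$$T\mathcal V(\hat\pi)\ge J(\pi)+\rho O-L\,\mathbb EN_{\rm b}.$$
Since $\rho O\ge2L\,\mathbb EN_{\rm b}-\rho n$, the second inequality follows. ∎

### Proof of Lemma 2

A point of $\mathcal A$ is an affine function of its click coordinates, so we regard $\mathcal A$ as a subset of $\mathbb R^{nm}$. With $\rho$ fixed, $G(r)=\max_{\mathcal A}g$ is a convex Lipschitz function of $r\in\mathbb R^{nm}$.

By Alexandrov's theorem, $G$ has a second-order Taylor expansion at almost every $r$. At such an $r$, put $\alpha^*=\nabla G(r)$. For all $\theta$ and all $a\in\mathcal A$,
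$$g(a)+\theta\cdot a\le G(r+\theta)\le g^*+\theta\cdot\alpha^*+C|\theta|^2.$$
Here the expansion covers small $\theta$, and the Lipschitz property covers the rest. Taking $\theta=(a-\alpha^*)/(2C)$ gives (2). In particular, $\alpha^*$ lies in $\mathcal A$ and is the unique maximizer.

For (3), fix $\ell(a)=h\cdot a-b$ in $\mathcal L$. The case $h=0$ is trivial. Otherwise let
$$\chi_r(t)=G(r+th)-tb=\max_{\mathcal A}(g+t\ell).$$
If $\ell(\alpha^*)=0$, then $\chi_r'(0)=0$, so $0$ minimizes the convex function $\chi_r$.

The set of $r$ for which $0$ minimizes $\chi_r$ meets each line parallel to $h$ in an interval. The endpoints of these intervals form a Borel set with at most two points on each line, which is null by Fubini's theorem. At an interior point of such an interval, $\chi_r(\pm c)=\chi_r(0)$ for some $c>0$. This says $g\pm c\ell\le g^*$ on $\mathcal A$, which is (3). ∎

### Two auxiliary lemmas

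The first lemma places two policies on the same source of click noise.

**Lemma 3.** *Two foresighted policies, each run for a deterministic number of periods at most $T$, can be coupled on the same type sequence as follows. Each has a decomposition $Y_t=\Lambda_t+W_t$ with $\Lambda_0=0$. Write $(Y,\Lambda,W)$ and $(Y',\Lambda',W')$ for the terminal values, and let $\sigma=\sqrt{T\log T}$.*

*(a) $\Lambda_t-\Lambda_{t-1}=\xi_t\phi^{j(t)}(S_t)$ with $\xi_t\ge0$, and $W_t$ is a martingale. The $\xi_t$ and the increments of $W_t$ have uniformly bounded sixth moments.*

*(b) $\mathbb E|W-W'|^2\le C\,\mathbb E|\Lambda-\Lambda'|$.*

*(c) There is a random vector $\zeta$ with $\mathbb E[\zeta\mid Y']=0$ and $\mathbb E|\zeta|^2\le CT$, such that $\zeta=W-W'$ whenever $\Lambda-\Lambda'\in\mathcal K$.*

*(d) With probability at least $1-CT^{-2}$, we have $|W|,|W'|,|\zeta|\le C\sigma$.*

*Proof.* First draw the types and both policies' random seeds. Both policies then use the same independent *clocks* $N_k$, defined as follows.

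In case (E), each of the $d$ coordinates has a unit-rate Poisson process $N_k$. In period $t$, move the vector of clock times along $\Lambda_{t-1}+\xi\phi^{j(t)}(S_t)$, $\xi\ge0$, until some clock jumps. Let $\xi_t$ be that value of $\xi$. The clock that jumps is the outcome. By memorylessness, given the past, $\xi_t$ is standard exponential and the outcome has the correct law.

In case (I), each click coordinate $k=(i,j)$ has an i.i.d. Bernoulli$(c_i^j)$ sequence. Its next unread term is used whenever ad $i$ is shown to type $j$. For $u\in c_i^j\mathbb Z_+$, let $N_k(u)$ be the sum of the first $u/c_i^j$ terms. Set $\xi_t=1$.

In both cases (a) holds. Put $M_k(u)=N_k(u)-u$. Then $W_t=A\,M(\Lambda_t)$, where $M$ acts on the clock coordinates one by one and $A$ is a fixed linear map. In case (E), $A$ is the identity. In case (I), it fills in the coordinates $(0,j)$ so that $\tau(W_t)=0$.

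Fix a clock $k$. Let $\mathcal G_u$ be generated by the types, the seeds, the entire paths of all other clocks, and $N_k$ up to time $u$. This information determines each run until its $k$th clock time exceeds $u$. Hence $\Lambda_k$ and $\Lambda'_k$ are $\mathcal G$-stopping times, and $Y'$ is $\mathcal G_{\Lambda'_k}$-measurable. Both stopping times have mean at most $T$.

The processes $M_k(u)$ and $M_k(u)^2-vu$ are $\mathcal G$-martingales, with $v=1$ in case (E) and $v=1-c_i^j$ in case (I). Optional stopping between $\Lambda_k\wedge\Lambda_k'$ and $\Lambda_k\vee\Lambda_k'$ gives (b).

Define $\zeta=A\big(M(\Lambda\vee\Lambda')-M(\Lambda')\big)$. Optional stopping between $\Lambda_k'$ and $\Lambda_k\vee\Lambda_k'$ gives the two moment claims in (c). The remaining claim holds because vectors in $\mathcal K$ have nonnegative clock coordinates.

Finally, Doob's inequality for exponential martingales gives $\max_k\sup_{u\le2T}|M_k(u)|\le C\sigma$ with probability at least $1-CT^{-2}$. On this event, for large $T$, all clock times are at most $2T$. This is automatic in case (I), and follows from $N_k(2T)>T$ in case (E). This proves (d). ∎

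The second lemma shows that $Y^0$ smooths a concave function, even against a perturbation whose law depends on $Y^0$.

**Lemma 4.** *Let $v$ be the difference of two distinct outcomes that have positive probability when $\alpha^*$ is served. Let $\mu\ge1$. Suppose a real random variable $X$ satisfies $\mathbb E[X\mid Y^0]=0$ and $\mathbb P(|X|\ge l\mu\mid Y^0)\le2e^{-cl^2}$ for all $l\ge0$. Then*
$$\mathbb E\Psi(Y^0+Xv)\ge\mathbb E\Psi(Y^0)-C\mu^2/\sqrt T .$$

*Proof.* Condition on the set of periods that produce one of the two outcomes, and on the outcomes of all other periods. If this set has size $N$, then $Y^0$ is a constant plus $Bv$, where $B$ is binomial with $N$ trials and a fixed parameter in $(0,1)$.

By unimodality, the total variation distance between $B$ and $B+1$ equals the largest atom of $B$, which is at most $C/\sqrt{N+1}$. Since $N$ is binomial with mean at least $cT$, we have $\mathbb E(N+1)^{-1}\le C/T$. The triangle inequality now gives
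$$d_{\rm TV}(Y^0,Y^0+uv)\le Cu/\sqrt T\qquad(u=1,2,\dots).$$

The function $\Psi$ is concave and Lipschitz, uniformly in $T$. Put $\psi(x)=\Psi(Y^0+xv)$ and $\delta(u)=2\psi(0)-\psi(u)-\psi(-u)$. Then $\delta(u)=R(Y^0)-R(Y^0+uv)$, where $R(y)=\Psi(y)-\Psi(y-uv)$ satisfies $|R|\le Cu$. Hence $\mathbb E\delta(u)\le Cu^2/\sqrt T$ for positive integers $u$.

Let $e(x)=\psi(0)+\psi'_+(0)x-\psi(x)\ge0$. Then $e(x)\le e(x)+e(-x)=\delta(|x|)$, and $\delta$ is nondecreasing on $[0,\infty)$. Round $\mu$ up to an integer. Conditioning on $Y^0$ gives
$$\mathbb E[\psi(0)-\psi(X)]=\mathbb Ee(X)\le\sum_{l\ge1}2e^{-c(l-1)^2}\,\mathbb E\delta(l\mu)\le C\mu^2/\sqrt T.\qquad∎$$

### Proof of Proposition 1

For $u\ge\tau(w)$, define
$$H(w,u)=\max\{\Phi(w+x):x\in\mathcal K,\ \tau(w+x)=u\}. \tag{4}$$
This function is jointly concave. Keeping the distributions $z^j$ fixed shows that
$$\text{each }x\in\mathcal A(u)\text{ is within }C|u-u'|\text{ of }\mathcal A(u')\qquad(u,u'\ge0). \tag{5}$$
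Hence $H$ is Lipschitz, uniformly in $T$. Extend it to a concave function on $\mathbb R^d\times\mathbb R^m$ with the same Lipschitz constant.

Apply Lemma 3 to an arbitrary foresighted policy run for $T$ periods, and to the policy that serves $\alpha^*$ for $T_0$ periods. Thus $Y'=Y^0$. Let $U=\tau(Y)$ be the vector of type counts. Let $\mathcal E$ be the event that
$$|W|,\quad|W'|,\quad|\zeta|,\quad|U-Tp|,\quad|Y^0-T_0\alpha^*|$$
are all at most $C\sigma$. By Lemma 3(d) and Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le CT^{-2}$. We claim that, for large $T$,
$$\Phi(Y)\le H(Y^0+\zeta,U)\quad\text{on }\mathcal E. \tag{6}$$
Suppose that (6) fails at some point of $\mathcal E$.

*Step 1: the arbitrary policy is close to $\alpha^*$.* On $\mathcal E$,
$$H(Y^0+\zeta,U)\ge H(T_0\alpha^*,Tp)-C\sigma\ge Tg^*-C\sigma.$$
Also $\Lambda\in\mathcal K$ and $|\tau(\Lambda)-Tp|\le C\sigma$. By (5), there is $a\in\mathcal A$ with $|\Lambda-Ta|\le C\sigma$. By (2),
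$$\Phi(Y)\le Tg^*-cT|a-\alpha^*|^2+C\sigma .$$
The failure of (6) therefore forces $|a-\alpha^*|^2\le C\sigma/T$. Since $|\Lambda'-T_0\alpha^*|\le C\sigma$, we obtain
$$|\Lambda-\Lambda'-\Delta\alpha^*|\le C\sqrt{T\sigma}=CT^{3/4}\log^{1/4}T=o(\Delta). \tag{7}$$

*Step 2: $\Lambda-\Lambda'\in\mathcal K$.* Describe $\mathcal K$ by finitely many inequalities $h\cdot x\ge0$.

- If $h\cdot\alpha^*>0$, then (7) gives $h\cdot(\Lambda-\Lambda')>0$ for large $T$.
- If $h\cdot\alpha^*=0$, then $h$ vanishes on every $\phi^j(S)$ used to serve $\alpha^*$. So $h\cdot\Lambda'=0$, and $h\cdot(\Lambda-\Lambda')=h\cdot\Lambda\ge0$.

By Lemma 3(c), it follows that $Y=Y^0+\zeta+(\Lambda-\Lambda')$. Thus $x=\Lambda-\Lambda'$ is feasible in (4) at $(Y^0+\zeta,U)$ and has value $\Phi(Y)$. This contradiction proves (6).

*Step 3: taking expectations.* Off $\mathcal E$, the two sides of (6) differ by at most $C(T+|\zeta|)$. By Cauchy–Schwarz, this contributes $O(1)$ in expectation. Moreover, $\mathbb E[\zeta\mid Y^0]=0$ and $\mathbb E[U\mid Y^0]=\tau(Y^0)+\Delta p$. Conditional Jensen gives
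$$\mathbb E\Phi(Y)\le\mathbb EH\big(Y^0,\tau(Y^0)+\Delta p\big)+C=\mathbb E\Psi(Y^0)+C.$$
Lemma 1 completes the proof. ∎

### Proof of Theorem 1

Let $\pi$ be Algorithm 1 before guarding.

*Step 1: a convex combination.* By the definition of the debts,
$$Y_T=\sum_{q=1}^Q\frac{s_q}{\Delta}\Big(Y^0-\frac\Delta{s_q}D_{q-1}+\Delta a_q\Big)-D_Q.$$
The last epoch has one period, so $|D_Q|\le C$. Concavity and the choice of $a_q$ yield
$$J(\pi)\ge\sum_{q=1}^Q\frac{s_q}\Delta\,\mathbb E\Psi\Big(Y^0-\frac\Delta{s_q}D_{q-1}\Big)-C. \tag{8}$$

Given the history before epoch $q$, the debt $D_q$ is a sum of $s_q$ independent, bounded, centered vectors. Hence $\sum_q\mathbb E|D_q|\le C\sqrt\Delta$. Also $\mathbb E\Psi(Y^0)\ge\mathbb E\Phi(Y^0+\Delta\alpha^*)\ge Tg^*-C\sqrt T$. So (8) gives
$$J(\pi)\ge Tg^*-C\sqrt T. \tag{9}$$
With Lemma 1, this proves the claim for every $r$. From now on, $r$ is regular.

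*Step 2: coordinates that $\alpha^*$ does not use.* Let $\bar a=(T_0\alpha^*+\sum_qs_qa_q)/T\in\mathcal A$. The vector $Y_T-T\bar a$ is a sum of bounded martingale differences, so its expected norm is at most $C\sqrt T$. By (9),
$$\mathbb E[g^*-g(\bar a)]\le C/\sqrt T. \tag{10}$$

Call a coordinate $k$ *active* if the unit vector $e_k$ has positive probability as an outcome when $\alpha^*$ is served. At least one coordinate is active. If $k$ is inactive, then $\alpha_k^*=0$ and $y_k(t)\in\{0,1\}$ under every policy. In case (E), these facts are immediate. In case (I), they hold because $c_i^j<1$: every $(0,j)$ is active, and so is every click coordinate with a positive target.

For inactive $k$, (3) and (10) give $\sum_qs_q\mathbb Ea_{q,k}=T\,\mathbb E\bar a_k\le C\sqrt T$. The conditional variance of $D_{q,k}$ is at most $s_qa_{q,k}$. By Cauchy–Schwarz,
$$\sum_q\mathbb E|D_{q,k}|\le C\sqrt Q\,T^{1/4}. \tag{11}$$

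*Step 3: smoothing.* Fix an active $k_0$, and put $v_k=e_k-e_{k_0}$. The coordinates of each debt sum to zero, so $D_{q-1}=\sum_{k\ne k_0}D_{q-1,k}v_k$. Let $X_{q,k}=-(d-1)(\Delta/s_q)D_{q-1,k}$. By concavity,
$$\Psi\Big(Y^0-\frac\Delta{s_q}D_{q-1}\Big)\ge\frac1{d-1}\sum_{k\ne k_0}\Psi(Y^0+X_{q,k}v_k).$$

Let $q\ge2$ and let $k\ne k_0$ be active. The history before epoch $q-1$ includes $Y^0$, and $s_{q-1}=2s_q$. By Hoeffding's inequality conditional on that history, $X_{q,k}$ satisfies the hypotheses of Lemma 4 with $\mu=\Delta/\sqrt{s_q}$. After weighting by $s_q/\Delta$, its loss in (8) is at most
$$\frac{s_q}{\Delta}\cdot\frac{C\Delta^2}{s_q\sqrt T}=\frac{C\Delta}{\sqrt T}.$$

For inactive $k$, the Lipschitz property bounds the weighted loss by $C\,\mathbb E|D_{q-1,k}|$. The term $q=1$ has no loss. Summing and using (11),
$$J(\pi)\ge\mathbb E\Psi(Y^0)-C\frac{Q\Delta}{\sqrt T}-C\sqrt Q\,T^{1/4}-C\ \ge\ T\mathcal U-CT^{1/4}\log^{3/2}T.$$
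Lemma 1 and Proposition 1 complete the proof. ∎

### Proof of Theorem 2

There are two equally likely types, and the ad is clicked whenever it is displayed. Take $\beta_1=\lambda=1$ and $\nu=0$. Write $x=\bar y_1^1$ and $z=\bar y_1^2-\frac12$, and denote the two click values by $r_1,r_2$. For $l\ge1$, put
$$\varepsilon_l=2^{-2^l},\qquad\omega_l=2^{-l},\qquad u_l(x)=\varepsilon_l^2\big(2+\sin(x/\varepsilon_l)\big).$$
The two metrics are
$$F_1=-x^2-\sum_l\omega_l|z-u_l(x)|,\qquad F_2=-x-\sum_l\omega_l\max\{|z-\varepsilon_l^2x|,\,2\varepsilon_l^2\}.$$

Both are Lipschitz on the unit square, and $F_2$ is clearly concave. Since $|u_l''|\le1$, the function $-|z-u_l(x)|-x^2/2$ is a minimum of two concave functions. As $\sum_l\omega_l=1$, the metric $F_1$ is concave too.

Both metrics are $1$-Lipschitz in $z$. For $r_2\in[2,3]$, we may therefore assume that every policy always displays the ad to type 2. Then $z+\frac12$ is the fraction of type-2 arrivals. A foresighted policy can attain any $x\in[0,\frac12-z]$ to within $1/T$. The optimal one does at least as well as any online policy on every path, so it suffices to exhibit a loss on one event.

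Take $k$ large, and set $\varepsilon=\varepsilon_k$, $T=\varepsilon^{-4}$ and $\omega=\omega_k=4/\log_2T$. Note that $\varepsilon_l^2\ge4\varepsilon^2$ for $l<k$, and $\varepsilon_l^2\le1/T$ for $l>k$.

**Part (i).** Use $F_1$ with $r_1\in[0.4,0.6]$. For $0\le z\le4\varepsilon^2$, the objective equals
$$G(x,z)=P(x)-\omega|z-u_k(x)|,\qquad P(x)=r_1x-x^2-\sum_{l<k}\omega_lu_l(x),$$
up to a function of $z$ alone and an error $O(1/T)$. We have $P''\in[-3,-1]$, and $G(\cdot,z)$ is concave.

Since $\sum_l\omega_l\varepsilon_l<0.15$, the maximizer $x_0$ of $P$ lies in $[1/8,3/8]$. Also $dx_0/dr_1\in[1/3,1]$. Thus the set of $r_1$ with $\cos(x_0/\varepsilon)\ge3/4$ has measure at least $c$, uniformly in large $k$. The set of $r_1$ for which this holds for infinitely many $k$ then also has measure at least $c$. Fix such an $r_1$ and such a $k$.

Let $h=\omega\varepsilon/12$. On $[x_0-h,x_0+h]$ we have $|P'|\le\omega\varepsilon/4$ and $u_k'\in[\varepsilon/2,\varepsilon]$. The interval $Z=u_k([x_0-h/2,x_0+h/2])$ lies in $[\varepsilon^2,3\varepsilon^2]$ and has length at least $\omega\varepsilon^2/24$. For $z\in Z$, let $\hat x(z)$ be its preimage in $[x_0-h/2,x_0+h/2]$.

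Within $[x_0-h,x_0+h]$, the slope of $G(\cdot,z)$ is at least $\omega\varepsilon/4$ to the left of $\hat x(z)$ and at most $-\omega\varepsilon/4$ to the right. By concavity, for all $x$,
$$G(\hat x(z),z)-G(x,z)\ge\frac{\omega\varepsilon}4\min\{|x-\hat x(z)|,\,h/2\}. \tag{12}$$

Consider the time at which $s=\varepsilon^{-2}/4$ customers remain, and let $z'$ be the conditional mean of $z$ at that time. Since $\varepsilon^2=T^{-1/2}$, the local central limit theorem puts $z'$ in the middle third of $Z$ with probability at least $c\omega$.

Given such a history, each of the two events $\pm(z-z')\in[\varepsilon^3/4,\varepsilon^3/2]$ has probability at least $c$, because $z-z'$ is a scaled centered binomial with standard deviation $\varepsilon^3/4$. On these events, $z\in Z$ and $\pm(\hat x(z)-\hat x(z'))\ge\varepsilon^2/4$, respectively.

The history already confines the online policy's final $x$ to an interval of length $s/T=\varepsilon^2/4$. Hence $|x-\hat x(z)|\ge\varepsilon^2/8$ throughout one of the two events. By (12), the loss there is at least $\omega\varepsilon^3/32-O(\varepsilon^4)$. The expected loss is therefore at least $c\omega^2\varepsilon^3$, which proves (i).

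**Part (ii).** Use $F_2$ with $r_1=1$. For $3\varepsilon^2\le|z|\le4\varepsilon^2$, the objective equals $\operatorname{sign}(z)\,\omega\varepsilon^2x$, up to a function of $z$ alone and an error $O(1/T)$.

With probability at least $c$, the conditional mean of $z$ at time $T/2$ lies in $[-\varepsilon^2,\varepsilon^2]$. Given such a history, each of the events $\pm z\in[3\varepsilon^2,4\varepsilon^2]$ has probability at least $c$.

By that time at least $T/5$ type-1 customers have arrived. The policy has either displayed the ad to at least $T/10$ of them or withheld it from at least $T/10$. It loses at least $\omega\varepsilon^2/10-O(1/T)$ on the negative event in the first case, and on the positive event in the second. This proves (ii). ∎

### Proof of Theorem 3

*Step 1: stability.* Write $\Phi(x)=r\cdot x+\min_l(b_l\cdot x+T\kappa_l)$. The slopes $b_l$ do not depend on $r$, $T$ or the budgets. With a variable $\theta$ for the minimum, (4) is a linear program in $(x,\theta)$ with a fixed constraint matrix.

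Over all right-hand sides, its edges have finitely many directions $(\dot x,\dot\theta)$, each with $\tau(\dot x)=0$. If $\dot x\ne0$, then some click coordinate of $\dot x$ is nonzero. So each equation $r\cdot\dot x+\dot\theta=0$ defines a hyperplane of vectors $r$, or the empty set. Exclude these hyperplanes. The optimal face is bounded and now contains no edge, so (4) has a unique solution $x^*(w,u)$.

Hoffman's (1952) bound states that the distance from $v$ to a nonempty polyhedron $\{v':Bv'\le b\}$ is at most $C(B)|(Bv-b)^+|$. Apply it to the constraints of (4), together with the constraint that the objective be at least $H(w,u)$. Since $H$ is Lipschitz, so is $x^*$. Moreover, every feasible $x$ satisfies
$$\Phi(w+x)\le H(w,u)-c|x-x^*(w,u)|. \tag{13}$$
These constants do not depend on the budgets.

*Step 2: the rule is nearly optimal for its own noise.* This step adapts the compensated coupling of Vera and Banerjee (2021). Construct the unguarded rule as in Lemma 3. Let $U=\tau(Y_T)$ and $G_t=H(W_T+\Lambda_t,U)$. Then $G_0=H(W_T,U)$, $G_T=\Phi(Y_T)$, and $G_{t-1}-G_t\le C\xi_t$.

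Fix $t$, and put $s=T-t+1$ and $\phi=\phi^{j(t)}(S_t)$. The rule computes $x_t=x^*(Y_{t-1},\tau(Y_{t-1})+sp)$. Because it picks a largest weight, $x_t-cs\phi\in\mathcal K$. The point $\tilde x=x^*(W_T+\Lambda_{t-1},U)$ satisfies $|\tilde x-x_t|\le CR_t$, where
$$R_t=|W_T-W_{t-1}|+|U-\tau(Y_{t-1})-sp|.$$

Consider one of the finitely many inequalities $h\cdot x\ge0$ describing $\mathcal K$. If $h\cdot\phi=0$, then $\tilde x-\xi_t\phi$ satisfies it. If $h\cdot\phi>0$, then $h\cdot(\tilde x-\xi_t\phi)\ge cs-C(R_t+\xi_t)$.

Hence there is $c'>0$ such that $R_t+\xi_t\le c's$ implies $\tilde x-\xi_t\phi\in\mathcal K$. In that case this point is feasible for the program defining $G_t$, and $G_t\ge G_{t-1}$.

Burkholder's inequality gives $\mathbb E(R_t+\xi_t)^6\le Cs^3$, so the complementary event has probability at most $Cs^{-3}$. By Cauchy–Schwarz, $\mathbb E[G_{t-1}-G_t]\le Cs^{-3/2}$. Summing over $t$, the quantity $\epsilon=H(W,U)-\Phi(Y)$ has mean at most $C$.

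*Step 3: comparison.* Couple the rule with any foresighted policy $(Y',\Lambda',W')$ by Lemma 3. Apply (13) to $\Lambda$ at $(W,U)$ and to $\Lambda'$ at $(W',U)$. Since $H$ and $x^*$ are Lipschitz,
$$\Phi(Y')-\Phi(Y)\le2\epsilon+C|W-W'|-c|\Lambda-\Lambda'|.$$
Put $D=\mathbb E|\Lambda-\Lambda'|$. By Lemma 3(b), the right side has mean at most $C+C\sqrt D-cD$, which is bounded above uniformly in $D$. Lemma 1 completes the proof. ∎

### Proof of Corollary 1

Suppose first that $\alpha^*$ satisfies all requirements, and use ADT. Since $\mathcal V^{\rm req}\le\mathcal V^{\rm fs}$, Theorem 1 bounds the gap. By Lemma 1 and (9), $\mathbb EN_{\rm b}\le C\sqrt T$. So the expected real click rates are within $C/\sqrt T$ of those in $\mathbb E\bar a$.

By (3) and (10), the requirements that are tight at $\alpha^*$ are met up to $C/\sqrt T$. By (2) and (10), $\mathbb E\bar a\to\alpha^*$, so the others hold for large $T$.

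Suppose now that $\alpha^*$ violates a requirement. Let $a^\circ$ maximize $g$ over the targets that satisfy all budgets and requirements. Jensen's inequality gives $\mathcal V^{\rm req}\le g(a^\circ)$, and (2) gives $g(a^\circ)<g^*$.

Use the guarded policy that serves $a^\circ+\kappa T^{-1/2}(\alpha^*-a^\circ)$ throughout. By concavity and Lemma 1, its value is at least
$$g(a^\circ)+\big(\kappa(g^*-g(a^\circ))-C\big)T^{-1/2},$$
where $C$ does not depend on $\kappa$. For a large fixed $\kappa$, this is at least $\mathcal V^{\rm req}$.

The target is within $O(T^{-1/2})$ of $a^\circ$, so the first inequality in (1) gives $\mathbb EN_{\rm b}=O(\sqrt T)$. Every requirement is therefore met up to $O(T^{-1/2})$. ∎
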